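# Quantum Bandits with a Hidden Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for best arm identification (BAI) owe their quadratic speedup to operations on the internal state of the environment. We study BAI when this state is hidden. The agent may query the rewards in superposition and request a fresh state, but it can neither act on the state nor return to an earlier one. For $N$ arms and gap $\Delta$, we prove that $\tilde\Theta(N^{4/7}\Delta^{-10/7}+\Delta^{-2})$ interactions are necessary and sufficient, against $\Theta(N\Delta^{-2})$ classically. We also determine the trade-off between interactions and fresh states. One interaction per state is known to give no speedup. We show that a constant number brings the exponent of $N$ arbitrarily close to $4/7$.

## 1. Introduction

A learning agent usually knows its environment only through rewards. It chooses its actions, but it does not control the random state that determines their outcome. Best arm identification, in which the agent must find the action with the highest mean reward, is one of the simplest problems of this kind.

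Casalé, Di Molfetta, Kadri and Ralaivola (2020) formulated BAI for a quantum agent and a quantum environment. They suggested that quantum interaction would improve learning, in a setting where the environment's internal state may be hidden. Their algorithm, however, undoes the preparation of that state and applies a reflection to the environment's register. The algorithm of Wang, You, Li and Childs (2021), which achieves a quadratic speedup at any confidence, needs the same kind of access.

Later results suggest that such access is indispensable. Buchholz, Kübler and Schölkopf (2023) proved that there is no speedup if the state is hidden and redrawn after every interaction. This extends the theorem of Regev and Schiff (2008) on faulty oracles, and other noise models behave likewise (Rosmanis, 2023; Agarwal, Rao and Song, 2026). Buchholz et al. also obtain a speedup without superpositions of internal states, but their agent must be able to return to earlier states at will.

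We consider an environment that is hidden and irreversible, and that merely keeps its state until the agent asks for a new one. To our knowledge, no strategy better than the classical one was known here. We give i) a quantum strategy with a polynomial speedup, and ii) a lower bound that matches it up to logarithmic factors, in the number of arms, the gap and the number of fresh states. The optimal exponent of $N$ is $4/7$.

Section 2 defines the problem and recalls the known bounds. Section 3 shows how a few interactions can rotate many registers at once. Section 4 contains the strategy, the lower bound and the main result, Theorem 3. Section 5 lists open questions.

## 2. Best Arm Identification

### 2.1 Stochastic bandits with a hidden internal state

Let $X$ be a set of $N\ge2$ arms. An environment consists of a finite set $Y$ of internal states, a distribution $\nu$ on $Y$, and a reward function $f:X\times Y\to\{0,1\}$. We write

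$$a_x=\sum_y\nu(y)f(x,y),\qquad a^*=a_{x^*}=\max_xa_x,\qquad \Delta_x=a^*-a_x,\qquad H_1=\sum_{x\ne x^*}\Delta_x^{-2}.$$

As in Buchholz et al., the state is drawn before the action. A bandit with action-dependent laws $\nu_x$ is represented by a tuple $y=(y_x)_x$ with these marginals. Rewards of different arms may be arbitrarily correlated.

> **Algorithm 1: BAI with a hidden environment**
>
> In each *episode*:
> 1. The environment prepares a new register in the state $\sum_y\sqrt{\nu(y)}|y\rangle$.
> 2. The agent alternates arbitrary operations on its own registers with *interactions* $O_f|b,x,y\rangle=(-1)^{bf(x,y)}|b,x,y\rangle$. It holds the bit $b$ and the action $x$.
> 3. The agent ends the episode, and the environment's register is lost.
>
> After the last episode, the agent recommends an arm.

The agent keeps its quantum memory between episodes, and its decisions may depend on measurements. Its *budget* $T$ is its worst-case number of interactions. Its average regret $R_T$ is the expected gap of the recommended arm.

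Nothing changes $y$, so we may assume that it is measured when the episode starts. Episode $j$ then gives access to $O_r|b,x\rangle=(-1)^{br_x}|b,x\rangle$ for a reward vector $r=r^j\in\{0,1\}^X$. These vectors are i.i.d.

### 2.2 Known strategies and bounds

The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in the parameters.

| Access | Budget | Reference |
|---|---|---|
| Classical | $\tilde\Theta(H_1)$ | Audibert, Bubeck and Munos (2010) |
| Algorithm 1, one interaction per episode | $\tilde\Theta(H_1)$ | Buchholz et al., Theorem 6 |
| Earlier states can be revisited | $\tilde O\big((\sum_{x\neq x^*}\Delta_x^{-4})^{1/2}\big)$ | Buchholz et al., Theorem 5 |
| Full control of the environment | $\tilde\Theta(\sqrt{H_1})$ | Wang et al. (2021) |

A unitary can also be approximated by applying one small rotation per random sample (Campbell, 2019; Zhao et al., 2026). Simulating $q$ queries this way takes a number of samples quadratic in $q$, which cancels the gain of Grover search. We use small rotations too, but we remove the noise they create while the search is running.

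## 3. Collective Rotations

We use two published facts.

**Hamiltonian simulation** (Low and Chuang, 2019; Gilyén, Su, Low and Wiebe, 2019, Corollary 60 of the full version). Suppose that $G$ is anti-Hermitian and that $G/\Lambda$ is the block of a unitary $U$ in which the ancillas are $|0\rangle$. For $\lambda\ge1$, there is a circuit whose corresponding block is within $2^{-\lambda-1}$ of $e^G$, and which makes

$$O\Big(1+\Lambda+\frac{\lambda}{\ln(e+\lambda/\Lambda)}\Big)\tag{1}$$

controlled calls to $U$ and $U^\dagger$. Since $e^G$ is unitary, its output on a unit vector $\Psi\otimes|0\rangle$ is within $2^{-\lambda/2}$ of $e^G\Psi\otimes|0\rangle$.

**Chernoff bound** (Mitzenmacher and Upfal, 2005, Theorem 4.4). A sum of independent bits with mean at most $m/6$ is at least $m$ with probability at most $2^{-m}$.

Give each arm $x$ of a set $X'\subseteq X$ a register with mutually orthogonal projectors $P_x,Q_x$. Let $E_x=Q_xE_xP_x$ be a known operator with $\|E_x\|\le2\eta\le2$, and let $\tau_x\in[0,1]$ be known. Set

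$$W_r(s)=\bigotimes_{x\in X'}\exp\big(s(r_x-\tau_x)(E_x-E_x^\dagger)\big).$$

The cost of this rotation depends on the geometric mean of the two populations that it couples.

**Lemma 1.** *For integers $m,n\ge\lambda$, there is a circuit with the following property, whose number of calls to $O_r$ is (1) with $\Lambda=4\eta\sqrt{mn}$. Let $\Psi$ be a product state. Suppose that, for every $s\in[0,1]$, the expectations of $\sum_xP_x$ and $\sum_xQ_x$ in $W_r(s)\Psi$ are at most $m/6$ and $n/6$. Then the circuit maps $\Psi\otimes|0\rangle$ to within $7N2^{-\lambda/2}$ of $W_r(1)\Psi\otimes|0\rangle$.*

*Proof.* Put $E=\sum_x(r_x-\tau_x)E_x$ and $G=E-E^\dagger$, so that $W_r(s)=e^{sG}$. Let $\Pi$ project onto the subspace where $\sum P_x\le m$ and $\sum Q_x\le n$. The known maps

$$V=\sum_x|x\rangle\otimes E_x\Pi,\qquad V'=\sum_x|x\rangle\otimes Q_x\Pi$$

satisfy $\|V\|\le2\eta\sqrt m$, $\|V'\|\le\sqrt n$ and

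$$\Pi E\Pi=V'^\dagger\big(\operatorname{diag}(r_x-\tau_x)\otimes I\big)V.$$

Since $r_x-\tau_x=(\frac12-\tau_x)-\frac12(-1)^{r_x}$, the diagonal matrix is a block of a one-call unitary. Every known contraction is a block of a known unitary. Hence $\Pi G\Pi/\Lambda$ is a block of a two-call unitary, and we can simulate $e^{\Pi G\Pi}$.

The operator $G$ changes each population by at most one. So $G-\Pi G\Pi$, whose norm is at most $4N$, vanishes on the subspace where the populations are strictly below $m$ and $n$. By the Chernoff bound, the product state $e^{sG}\Psi$ has squared norm at most $2\cdot2^{-\lambda}$ outside that subspace. Duhamel's formula gives

$$\|e^G\Psi-e^{\Pi G\Pi}\Psi\|\le\int_0^1\|(G-\Pi G\Pi)e^{sG}\Psi\|\,ds\le 4\sqrt2\,N2^{-\lambda/2}.$$

Adding the simulation error proves the lemma. ∎

## 4. Quantum Best Arm Identification with a Hidden Environment

The strategy is given $\Delta\in(0,1]$, $\delta\in(0,1/3]$, an integer $k\ge\Delta^{-2}$, and a bound

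$$H\ge\sum_{x\in X}\max(\Delta_x,\Delta)^{-2}.\tag{2}$$

The choice $H=N\Delta^{-2}$ is always valid. We set

$$\lambda=\lceil C_0\ln(kN/\delta)\rceil,\qquad \eta=\lambda^{-4}k^{-1/2},\qquad J=\lceil c_0\eta^{-2}\rceil.$$

The small absolute constant $c_0$ is fixed in Lemma 2. The large absolute constant $C_0$ is chosen last. Thus $\lambda$ exceeds any constant we need, and $2^{-\lambda/2}$ is below any fixed inverse polynomial in $\lambda,k,N,1/\delta$.

### 4.1 One probe for each arm

Fix a centre $\tau\in[0,1]$ and a width $w\in[\Delta/(8\lambda),1]$, and put $\kappa=\eta w$. Note that $\eta/w\le8\lambda^{-3}$. An arm of mean $a$ is *near* if $|a-\tau|\le w/2$, and *far* if $|a-\tau|\ge3w$.

Each arm receives a register, called its *probe*. A probe has a ground state with amplitude $c$, three chains of length $\lambda$ with amplitudes $\chi=(\alpha,\beta,\gamma)\in(\mathbb R^\lambda)^3$, and a supply of sink states. Let $S$ be the shift $(S\alpha)_i=\alpha_{i+1}$, with $\alpha_{\lambda+1}=0$. For a matrix $M$, define the antisymmetric map

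$$\Gamma[M](\alpha,\beta,\gamma)=\big(-M^{\mathsf T}(\beta+\gamma),\,M\alpha,\,M\alpha\big).$$

The probe starts in its ground state. In episode $j=0,\dots,J-1$, where its arm has reward $r$, it undergoes four unitary steps.

1. Apply $\exp((r-\tau)\Gamma[\eta I])$ to the chains.
2. Apply $\exp(\Gamma[-\kappa S])$ to the chains.
3. Rotate each site of the third chain towards an unused sink state, so that $\gamma$ becomes $(1-\kappa)\gamma$.
4. Rotate the ground state towards the first site of the first chain by the angle $\theta_j=2j/J^2$.

Only step 1 depends on the reward. Sink states are never reused, so we omit them.

For a near arm, amplitude collects in an edge state of the first chain, as in the model of Su, Schrieffer and Heeger (1979). A similar chain appears in the purifier of Belovs, Jeffery and Yolcu (2024). For a far arm, a small amplitude on the second chain cancels step 4, like a dark state in electromagnetically induced transparency (Fleischhauer, Imamoglu and Marangos, 2005). The third chain drains the noise that the random rewards add to this dark state.

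Write $\mathbf e=(e_1,0,0)$ and

$$M(a)=\eta(a-\tau)I-\kappa S,\qquad \mathcal L(a)=\Gamma[M(a)]-\kappa\operatorname{diag}(0,0,I).$$

We have $\theta_j\le2/J\le\eta$. Expanding the four steps on any vector $(c,\chi)$ of norm at most 2 gives

$$c'=c-\theta_j\alpha_1+O(\theta_j\eta),\qquad \chi'=\chi+\mathcal L(r)\chi+\theta_jc\,\mathbf e+O(\eta^2\|\chi\|+\theta_j^2).\tag{3}$$

The constants in (3) do not depend on $c_0$.

**Lemma 2.** *For a near arm, the final state satisfies $\mathbb E\|\alpha\|^2\ge1/4$.*

*Proof.* Put $\rho=(a-\tau)/w$ and $M=M(a)=\kappa(\rho I-S)$. Let $u$ be the normalisation of $(1,\rho,\dots,\rho^{\lambda-1})$. Since $|\rho|\le1/2$, we have $u_1\ge\sqrt3/2$. Only the last coordinate of $Mu$ can be nonzero, and $\|Mu\|\le\kappa2^{-\lambda}\le\eta^2$.

If $z_\lambda=0$, then $M^{\mathsf T}z\perp u$ and $\|S^{\mathsf T}z\|=\|z\|$, so $\|M^{\mathsf T}z\|\ge\kappa\|z\|/2$. Counting dimensions, we find $z$ with

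$$M^{\mathsf T}z=e_1-u_1u,\qquad\|z\|\le2/\kappa.$$

Let $\varphi_j=u_1\sum_{i<j}\theta_i$, and consider

$$v_j=\big(\cos\varphi_j;\ \sin\varphi_j\,u,\ \theta_j\cos\varphi_j\,z,\ 0\big).$$

The vector $v_0$ is the ground state. Also $\|v_j\|\le2$, because $\theta_j\|z\|\le4\eta/(c_0w)\le1$.

Let $\Phi_j$ be the map of episode $j$, averaged over its reward. It is a contraction and satisfies (3) with $a$ in place of $r$. Up to $O(\eta^2)$, the vector $\Phi_jv_j$ therefore equals

$$\big(\cos\varphi_j-\theta_ju_1\sin\varphi_j;\ (\sin\varphi_j+\theta_ju_1\cos\varphi_j)u,\ \theta_j\cos\varphi_j\,z,\ 0\big).$$

Since $|\theta_{j+1}\cos\varphi_{j+1}-\theta_j\cos\varphi_j|\le6/J^2$, we obtain

$$\|\Phi_jv_j-v_{j+1}\|\le C\eta^2+\frac{12}{\kappa J^2},$$

with $C$ independent of $c_0$. By independence of the episodes, the expected final vector is $\Phi_{J-1}\cdots\Phi_0v_0$. Its distance from $v_J$ is at most $2Cc_0+12\eta/(c_0w)$. This is at most $1/5$ once $c_0$ is small and $C_0$ is large.

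Finally, $\varphi_J=u_1(1-1/J)\in[0.8,1]$. Hence $\|\mathbb E\alpha\|\ge\sin0.8-0.2\ge1/2$, and Jensen's inequality concludes. ∎

From now on, implied constants may depend on $c_0$.

**Lemma 3.** *Consider a far arm, and put $g=|a-\tau|$. With probability at least $1-6\lambda Je^{-\lambda}$, the bounds*

$$\|\alpha\|^2=O\Big(\frac{\lambda^2\eta^3}{wg^2}\Big),\qquad\|\chi\|^2=O\Big(\frac{\eta^2}{g^2}\Big)$$

*hold after every episode and throughout every step 1.*

*Proof.* The singular values of $M=M(a)$ are at least $\eta g-\kappa\ge\max(2\kappa,\,2\eta g/3)$. We first show that $\mathcal L=\mathcal L(a)$ satisfies

$$\|e^{t\mathcal L}\|\le\sqrt3\,e^{-\kappa t/16}\qquad(t\ge0).\tag{4}$$

In the singular bases of $M$, the equation $\dot\chi=\mathcal L\chi$ splits into scalar systems

$$\dot\alpha=-\sigma(\beta+\gamma),\qquad\dot\beta=\sigma\alpha,\qquad\dot\gamma=\sigma\alpha-\kappa\gamma,$$

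with $s=\kappa/\sigma\le1/2$. Put $p=\beta-\gamma$, $q=\beta+\gamma$, $\mathcal N=\alpha^2+\beta^2+\gamma^2$ and $\mathcal V=\mathcal N+s\alpha(p-q/4)$. Then $|\mathcal V-\mathcal N|\le\mathcal N/2$, and

$$\dot{\mathcal V}=-\kappa\Big(\frac{\alpha^2}2+\frac{p^2}2+\frac{q^2}4\Big)+\frac54s\kappa\alpha\gamma\le-\frac3{16}\kappa\mathcal N\le-\frac\kappa8\mathcal V.$$

This proves (4).

Now put $B=\eta/g\ge\eta$ and $\mathbf z=(0,(M^{\mathsf T})^{-1}e_1,0)$. Then $\mathcal L\mathbf z=-\mathbf e$ and $\|\mathbf z\|=O(B/\eta^2)$. Let $(c^{(j)},\chi_j)$ be the state before episode $j$. Its deviation from the dark state is

$$\xi_j=\chi_j-\theta_jc^{(j)}\mathbf z,\qquad\xi_0=0.$$

As long as $\|\xi_j\|\le B$, we have $\|\chi_j\|=O(B)$, since $\theta_j=O(\eta^2)$. By (3), $|\theta_{j+1}c^{(j+1)}-\theta_jc^{(j)}|=O(\eta^4)$. Using (3) again, together with $I+\mathcal L=e^{\mathcal L}+O(\eta^2)$, we get

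$$\xi_{j+1}=e^{\mathcal L}\xi_j+\zeta_j+O(\eta^2B),\qquad\zeta_j=(r^j-a)\,\Gamma[\eta I]\chi_j.$$

The $\zeta_j$ are martingale differences of norm $O(\eta B)$.

Let $j_0$ be the first time at which $\|\xi_j\|>B$, and replace $\zeta_i$ by zero for $i\ge j_0$. For fixed $j$, Azuma's inequality and (4) show that each coordinate of $\sum_{i<j}e^{(j-1-i)\mathcal L}\zeta_i$ is $O(\eta B\sqrt{\lambda/\kappa})$, except with probability $2e^{-\lambda}$. Take a union bound over the $3\lambda$ coordinates and over $j$. For all $j\le\min(j_0,J)$, we then have

$$\|\xi_j\|=O\Big(\frac{\lambda\eta B}{\sqrt\kappa}+\frac{\eta^2B}\kappa\Big)=O\big(\lambda B\sqrt{\eta/w}\big)<B.$$

Hence $j_0>J$. The first chain of $\chi_j$ equals that of $\xi_j$, which gives both bounds between episodes. Step 1 preserves $\|\chi\|$ and moves $\alpha$ by $O(\eta B)$, so the bounds also hold during that step. ∎

For constant $\Delta$, and ignoring logarithms, the far arms put populations $Nk^{-3/2}$ on the first chain and $Nk^{-1}$ on the other two. By Lemma 1, an episode then costs about $1+Nk^{-7/4}$ interactions. This is where the exponent $4/7$ comes from.

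### 4.2 The strategy

Set

$$m=\lceil\lambda^6(1+\eta^3H/\Delta)\rceil,\qquad n=\lceil\lambda^6(1+\eta^2H)\rceil,$$

so that $m\le n$. The procedure $\mathrm{Filter}(X',\tau,w)$ runs the probes of all arms in $X'$ for $J$ episodes. It implements step 1 by Lemma 1, with $P_x$ the projector on the first chain and $Q_x$ the projector on the other two. It then measures which probes lie in the first chain. It returns that list if it has at most $m$ entries, and the empty list otherwise.

**Lemma 4.** *Suppose that at most 160 arms of $X'$ are not far, and that its far arms satisfy $\sum(a_x-\tau)^{-2}\le9\lambda^2H$. Then each near arm of $X'$ is returned with probability at least $1/5$.*

*Proof.* Given all the rewards, the ideal state is a product state. Except with probability $6\lambda JNe^{-\lambda}$, Lemma 3 holds for every far arm. The two expected populations are then at most

$$160+O(\lambda^5\eta^3H/\Delta)\le m/6\quad\text{and}\quad160+O(\lambda^2\eta^2H)\le n/6.$$

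So Lemma 1 applies to the ideal state in every episode, and the actual final state is within $7NJ2^{-\lambda/2}$ of the ideal one. The ideal list is too long with probability at most $2^{-\lambda}$. These losses total less than $1/20$, and Lemma 2 concludes. ∎

The arms in the list are then estimated simultaneously, in the spirit of multivariate mean estimation (Cornelissen, Hamoudi and Jerbi, 2022).

**Lemma 5.** *The means of up to $m$ given arms can be estimated within $\Delta/4$, except with probability $O(\lambda Ne^{-\lambda})$. This takes $O(\lambda\eta^{-2})$ episodes, each of cost (1) with $\Lambda=24\eta m$.*

*Proof.* Start with $\hat a_x=1/2$ and accuracy $\epsilon=1/2$. While $\epsilon>\Delta/4$, we halve it as follows. Give each arm a qubit in the state $(|0\rangle+|1\rangle)/\sqrt2$. For $\ell=\lfloor1/(2\eta\epsilon)\rfloor$ episodes, apply Lemma 1 with $E_x=\eta|1\rangle\langle0|$, $\tau_x=\hat a_x$, and both population bounds equal to $6m$. Then measure.

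In the ideal process, qubit $x$ gives 1 with probability $(1+\mathbb E\sin\Theta)/2$, where $\Theta=2\eta\sum_j(r_x^j-\hat a_x)$. Here

$$\mathbb E\Theta=2\eta\ell(a_x-\hat a_x)\in[-1,1],\qquad\operatorname{Var}\Theta\le\eta^2\ell\le2\lambda^{-4}.$$

The simulation error is at most $7N\ell2^{-\lambda/2}$. By Hoeffding's inequality, $O(\lambda)$ repetitions determine $\sin\mathbb E\Theta$ within $1/10$, except with probability $e^{-\lambda}$. Since $\cos1>1/2$, this determines $\mathbb E\Theta$ within $1/4$. Since $2\eta\ell\ge1/(2\epsilon)$, it determines $a_x$ within $\epsilon/2$. We clip the new estimate to $[0,1]$. All stages together use $O(\lambda/(\eta\Delta))=O(\lambda\eta^{-2})$ episodes. ∎

To meet the assumptions of Lemma 4, we isolate a few good arms by random subsampling, an idea of Valiant and Vazirani (1986).

> **Algorithm 2: Quantum BAI with a hidden environment**
>
> Let $\hat a$ denote the largest estimate obtained so far, initially 0.
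>
> For $\epsilon=1,\frac12,\frac14,\dots$, while $\epsilon\ge\Delta$:
> 1. Set $w=\epsilon/(8\lambda)$, and list the centres $\tau\in w\mathbb Z\cap[0,1]$ with $|\tau-\hat a|\le2\epsilon$.
> 2. For each listed $\tau$ and each $s=0,\dots,\lceil\log_2N\rceil$, repeat $20\lambda$ times:
>    - form $X'$ by keeping each arm independently with probability $2^{-s}$;
>    - run $\mathrm{Filter}(X',\tau,w)$, and estimate the returned arms by Lemma 5.
>
> Recommend the arm with the largest estimate, or any arm if none was estimated.

Suppose that all estimates are accurate and that phase $\epsilon$ starts with $|\hat a-a^*|\le\epsilon$, as the first phase does. We show that it estimates an arm of gap at most $\epsilon/8$, except with probability $e^{-\lambda}$.

Round each mean to the nearest multiple of $w$, breaking ties downwards. Let $\tau_0$ be the rounding of $a^*$, and let $N_i$ count the arms rounded to $\tau_0-iw$. Thus $N_0\ge1$, and $N_i=0$ for $i<0$. Choose $i$ maximising $N_i2^{-i}$, and put $\tau=\tau_0-iw$. Then $2^i\le N$, so $(i+1)w\le\epsilon/8$. Consequently $|\tau-a^*|\le\epsilon/8$, the centre $\tau$ is listed, and its $N_i$ arms are near and have gap at most $\epsilon/8$.

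At most $\sum_{|l|\le3}N_{i+l}<16N_i$ arms are not far. Take $s$ with $1/2<N_i2^{-s}\le1$. With probability at least $1-e^{-1/2}-1/10>1/4$, the set $X'$ contains one of these $N_i$ arms and at most 160 arms that are not far.

Every far arm satisfies $|a_x-\tau|\ge\max(\Delta_x,\Delta)/(3\lambda)$. If $\Delta_x\le\epsilon$, this follows from $|a_x-\tau|\ge3w$. Otherwise it follows from $|a_x-\tau|\ge7\Delta_x/8$. By (2), Lemma 4 applies. Each of the $20\lambda$ repetitions thus succeeds with probability at least $1/20$, which proves the claim.

After a successful phase, $|\hat a-a^*|\le\epsilon/8+\Delta/4\le\epsilon/2$, so the induction continues. The last phase has $\epsilon<2\Delta$, and the recommended arm has gap at most $\epsilon/8+\Delta/2<\Delta$. There are $O(\lambda^4)$ calls to Filter, so the total failure probability is $O(\lambda^5Ne^{-\lambda})\le\delta$.

It remains to bound the cost of an episode. Put $t=H\Delta^{-1/2}k^{-7/4}$. From $\eta\le k^{-1/2}\le\Delta$ we get

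$$\eta^2(1+\eta^3H/\Delta)(1+\eta^2H)\le k^{-1}+2Hk^{-2}+t^2\le k^{-1}+2t+t^2.$$

Every episode therefore has cost (1) with

$$\Lambda=O\big(\lambda^6(k^{-1/2}+\sqrt t+t)\big).\tag{5}$$

We have proved the following.

**Theorem 1.** *For every environment satisfying (2) and every integer $k\ge\Delta^{-2}$, Algorithm 2 recommends an arm of gap less than $\Delta$ with probability at least $1-\delta$. It uses $\tilde O(k)$ episodes, each with $\tilde O(1+H\Delta^{-1/2}k^{-7/4})$ interactions.*

### 4.3 A matching lower bound

The notation of this subsection is independent of Sections 4.1 and 4.2. Fix $\Delta\le1/4$ and a set $X'$ of $N'\ge2$ arms. For $x\in X'$, let $\mathcal E_x$ be the environment with independent rewards, of mean $1/2+\Delta$ on $x$, mean $1/2$ on the rest of $X'$, and mean 0 elsewhere. Consider a strategy with at most $k$ episodes and $T$ interactions that recommends $x$ on each $\mathcal E_x$ with probability at least $2/3$.

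The reward vectors of two such environments have relative entropy $\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le5\Delta^2$. Pinsker's inequality gives

$$k\ge\frac{2}{45\Delta^2}.\tag{6}$$

To bound $T$, we track an inner product, as in the adversary method (Ambainis, 2002), and charge progress to decoherence, as Regev and Schiff do. Couplings of the rewards also appear in Buchholz et al. The additional step is a summation by parts over windows of episodes, which handles any number of interactions per episode.

**Blocks.** Put $\lambda=\ln(20Nk)$, and group the episodes into $K=\lceil k/\ell\rceil$ blocks of length $\ell$. For each block and each arm of $X'$, draw a binomial count $Z$ and an independent uniform ordering of the block's episodes. The arm is rewarded in the first $Z$ episodes of this ordering. We choose $\ell$, and laws $\mu,\mu'$ for the counts, in one of two ways.

*Case $\Delta>1/(10\lambda)$.* Take $\ell=1$ and $\sigma=1$. Let $\mu,\mu'$ be the Bernoulli laws of means $1/2$ and $1/2+\Delta$.

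*Case $\Delta\le1/(10\lambda)$.* Take $\ell=\lfloor1/(\lambda\Delta^2)\rfloor$, $\omega=2\sqrt{\ell\lambda}\le\ell/4$ and $\sigma=8\omega/\ell$. Let $\mu,\mu'$ be the laws $\mathrm{Bin}(\ell,1/2)$ and $\mathrm{Bin}(\ell,1/2+\Delta)$, conditioned on $|Z-\ell/2|\le\omega$. By Hoeffding's inequality, conditioning all counts changes each $\mathcal E_x$ by at most $2NKe^{-2\lambda}\le1/100$ in total variation. The ratio $\mu'/\mu$ varies by a factor of at most $\big(\frac{1+2\Delta}{1-2\Delta}\big)^{2\omega}\le e^{20}$.

In both cases $\mu'/\mu$ lies between two positive absolute constants. Using (6),

$$\sigma=O(\lambda\Delta),\qquad K=O(\lambda^2k\Delta^2).\tag{7}$$

In the *null experiment*, all counts have law $\mu$. Suppose that one count $Z$ is replaced by an independent copy $Z'$, with the same ordering. Then:

> $(*)$ Conditionally on $Z'$ and on all the original rewards, any given reward changes with probability at most $\sigma$.

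This is trivial in the first case. In the second, the rank of the episode is uniform among the $Z$ rewarded ranks or among the $\ell-Z$ others. The probability is thus at most $|Z-Z'|/\min(Z,\ell-Z)\le8\omega/\ell$.

**Query weights.** Defer all measurements, and pad every episode to $T$ slots, with $b=0$ in the unused ones. The state $\Psi^t$ before slot $t$ is then a function of the rewards. Let $\Pi_x$ project onto $b=1$ and action $x$. With expectations taken in the null experiment, put

$$q_{x,i}=\sum_{t\text{ in block }i}\mathbb E\|\Pi_x\Psi^t\|^2,\qquad q_x=\sum_iq_{x,i}.$$

Only used slots contribute, so $\sum_xq_x\le T$.

Fix $x\in X'$. Let $Z_1,\dots,Z_K$ be its counts, and let $\Omega$ be all the remaining randomness, including its orderings. We regard states as functions of $\Omega$, with inner product $\mathbb E_\Omega\langle\cdot,\cdot\rangle$. Block $i$ acts on this space by a unitary $U_i(Z_i)$. With $\psi_0$ the initial state, write $\Psi_i=U_i(Z_i)\cdots U_1(Z_1)\psi_0$.

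**Lemma 6.** *Let $F,F'$ be real functions of $Z_1,\dots,Z_{i-1}$. Let $v=\mathbb E[F\Psi_{i-1}]$ and $v'=\mathbb E[F'\Psi_{i-1}]$, where these counts are averaged under $\mu$. For independent $Z,Z'\sim\mu$,*

$$\mathbb E\,\big|\langle U_i(Z)v,U_i(Z')v'\rangle-\langle v,v'\rangle\big|\le2\sigma\|F\|_2\|F'\|_2\,q_{x,i}.$$

*Proof.* Fix $\Omega,Z,Z'$, and follow both vectors through the block. Let $v^t,v'^t$ be their values before slot $t$. Let $I_t$ indicate that $Z$ and $Z'$ give $x$ different rewards in that slot. The slot changes the inner product by $-2I_t\langle\Pi_xv^t,\Pi_xv'^t\rangle$, and the agent's own operations preserve it. By Cauchy–Schwarz,

$$\|\Pi_xv^t\|^2\le\|F\|_2^2\;\mathbb E_{Z_1,\dots,Z_{i-1}}\|\Pi_x\Psi^t\|^2,$$

where $\Psi^t$ is computed with $Z_i=Z$. Since $\Psi^t$ depends only on the rewards, $(*)$ gives

$$\mathbb E\big[I_t\|\Pi_xv^t\|^2\big]\le\sigma\|F\|_2^2\,\mathbb E\|\Pi_x\Psi^t\|^2.$$

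By symmetry, the same holds for $v'^t$ and $F'$. Apply Cauchy–Schwarz once more, and sum over $t$. ∎

**Averaged evolutions.** The function $h=\mu'/\mu-1$ is bounded and has mean zero under $\mu$. Define

$$A_i=\mathbb E_\mu U_i(Z),\qquad A_i'=\mathbb E_{\mu'}U_i(Z),\qquad D_i=A_i'-A_i=\mathbb E_\mu[h(Z)U_i(Z)].$$

Let $\psi_i=A_i\psi_{i-1}$ and $\phi_i=A_i'\phi_{i-1}$, with $\phi_0=\psi_0$. All these vectors have norm at most 1. Write

$$|v|_i^2=\operatorname{Var}_\mu\big(U_i(Z)v\big)=\|v\|^2-\|A_iv\|^2.$$

Variances under $\mu$ and $\mu'$ agree up to a constant factor. Moreover, $\langle v,v'\rangle-\langle A_iv,A_iv'\rangle$ is the covariance of $U_i(Z)v$ and $U_i(Z)v'$ under $\mu$, and likewise for $A_i'$ and $\mu'$. Cauchy–Schwarz therefore gives $\|D_iv\|=O(|v|_i)$ and

$$\langle A_i'v,A_i'v'\rangle=\langle v,v'\rangle+O(|v|_i|v'|_i),\qquad\langle A_i'v,A_iv'\rangle=\langle v,v'\rangle+O(|v|_i\|v'\|).\tag{8}$$

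We also have

$$\sum_i|\phi_{i-1}|_i^2=O\Big(\sum_i\big(\|\phi_{i-1}\|^2-\|\phi_i\|^2\big)\Big)=O(1),\qquad|\psi_{i-1}|_i^2\le2\sigma q_{x,i}.\tag{9}$$

The second bound is Lemma 6 with $F=F'=1$.

**Windows.** Let $L=\lceil\sqrt K\rceil$, and split the blocks into at most $L$ windows of at most $L$ consecutive blocks. Define

$$s_i=A_is_i^-+D_i\psi_{i-1},$$

where $s_i^-=0$ if block $i$ starts a window, and $s_i^-=s_{i-1}$ otherwise.

By induction, $s_i^-=\mathbb E[F\Psi_{i-1}]$, where $F$ is the sum of $h(Z_{i'})$ over the earlier blocks $i'$ of the window. These terms are independent and centred, so $\|F\|_2=O(\sqrt L)$. Because $h$ is centred and bounded, Lemma 6 gives

$$\langle A_is_i^-,D_i\psi_{i-1}\rangle=\mathbb E\Big[h(Z')\big(\langle U_i(Z)s_i^-,U_i(Z')\psi_{i-1}\rangle-\langle s_i^-,\psi_{i-1}\rangle\big)\Big]=O(\sigma\sqrt L\,q_{x,i}).$$

With (9), this yields $\|s_i\|^2\le\|s_i^-\|^2+O(\sigma\sqrt L\,q_{x,i})$. So, for each block $i$ of a window $W$,

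$$\|s_i\|^2=O\Big(\sigma\sqrt L\sum_{i'\in W}q_{x,i'}\Big).\tag{10}$$

Now $\psi_i+s_i=A_i'\psi_{i-1}+A_is_i^-$. Taking the inner product with $\phi_i=A_i'\phi_{i-1}$ and using (8), we get

$$\langle\phi_i,\psi_i+s_i\rangle=\langle\phi_{i-1},\psi_{i-1}+s_i^-\rangle+O\Big(|\phi_{i-1}|_i\big(|\psi_{i-1}|_i+\|s_i^-\|\big)\Big).$$

Sum over $i$. The terms in $s$ telescope within each window, leaving only its last block $i(W)$. By (9) and Cauchy–Schwarz,

$$|1-\langle\phi_K,\psi_K\rangle|\le\sum_W\|s_{i(W)}\|+O(\sqrt{\sigma q_x})+O\Big(\big(\textstyle\sum_i\|s_i^-\|^2\big)^{1/2}\Big).$$

There are at most $L$ windows, each with at most $L$ blocks. So (10) bounds both the first and the last term by $O(\sqrt{\sigma L^{3/2}q_x})$. Hence

$$|1-\langle\phi_K,\psi_K\rangle|=O\big(\sqrt{\sigma K^{3/4}q_x}\big).\tag{11}$$

**The recommendation.** Couple the null experiment with the conditioned $\mathcal E_x$ by sharing $\Omega$ and drawing the counts of $x$ independently. The two final states have mean squared distance $2-2\operatorname{Re}\langle\phi_K,\psi_K\rangle$. Let $p_x$ be the probability of recommending $x$ in the null experiment. By (11),

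$$\tfrac23\le p_x+\tfrac1{100}+O\big((\sigma K^{3/4}q_x)^{1/4}\big).$$

Average over $x\in X'$. The average of $p_x$ is at most $1/2$, and that of $q_x$ is at most $T/N'$. Concavity gives $\sigma K^{3/4}T=\Omega(N')$. The choice $\ell=\sigma=1$ is also valid in this argument for every $\Delta\le1/4$. Together with (6) and (7), this proves the following.

**Theorem 2.** *A strategy with $k$ episodes and $T$ interactions that succeeds on every $\mathcal E_x$ with probability at least $2/3$ satisfies $k=\Omega(\Delta^{-2})$ and*

$$T\,k^{3/4}=\Omega\Big(N'+\frac{N'\Delta^{-5/2}}{\ln^{5/2}(20Nk)}\Big).$$

### 4.4 The optimal budget

Let $\mathcal C(H,\Delta)$ be the class of $N$-armed environments with $H_1\le H$ and $\Delta_x\ge\Delta$ for all $x\ne x^*$. The two bounds meet on this class.

**Theorem 3.** *Let $0<\Delta\le1/4$ and $\max(8N,2\Delta^{-2})\le H\le N\Delta^{-2}$, and put*

$$T^*=H^{4/7}\Delta^{-2/7}+\Delta^{-2}.$$

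*Consider the strategies that identify the best arm with probability at least $2/3$ on every hidden environment in $\mathcal C(H,\Delta)$.*

1. *The least budget is $\tilde\Theta(T^*)$. It is attained with polylogarithmically many interactions per episode.*
2. *Let $\Delta^{-2}\le k\le H^{4/7}\Delta^{-2/7}$. With $k$ episodes, $\tilde\Omega(H\Delta^{-1/2}k^{-3/4})$ interactions are necessary. With $\tilde O(k)$ episodes, $\tilde O(H\Delta^{-1/2}k^{-3/4})$ are sufficient.*
3. *For each fixed $\epsilon\in(0,1]$ and all large enough $N/\Delta$, a budget of $\tilde O(T^*(N/\Delta)^\epsilon)$ suffices with $O(1/\epsilon)$ interactions per episode.*

*Proof.* On this class, (2) holds with $2H$ in place of $H$. Theorem 1 gives the upper bound in part 2, and also in part 1 with $k=\lceil T^*\rceil$.

For the lower bounds, take $N'=1+\lfloor H\Delta^2/2\rfloor$, which lies in $[2,N]$. Each $\mathcal E_x$ has $H_1\le(N'-1)\Delta^{-2}+4N\le H$, so Theorem 2 applies and gives part 2. Episodes without interactions can be omitted, so any strategy needs at most $T$ episodes. Taking $k=T$ gives part 1.

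For part 3, take $k=\lceil T^*(N/\Delta)^\epsilon\rceil$ in Theorem 1. Then $\lambda=O(\ln(N/\Delta))$, and (5) gives $\Lambda\le(N/\Delta)^{-\epsilon/3}$ for large $N/\Delta$. The cost (1) of an episode is thus $O(1/\epsilon)$. ∎

To compare with the known bounds, take $H=N\Delta^{-2}$, which covers all environments of gap at least $\Delta$. The optimal budget is then

$$\tilde\Theta\big(N^{4/7}\Delta^{-10/7}+\Delta^{-2}\big).$$

For constant $\Delta$, it lies strictly between the classical $N$ and the $\sqrt N$ available with full control of the environment.

The same bounds determine the regret. Theorem 1 needs no lower bound on the gaps, and with $H=N\Delta^{-2}$ and $\delta=\Delta\le1/4$ it gives $R_T\le2\Delta$. Conversely, a failure probability above $1/3$ on some $\mathcal E_x$ gives $R_T\ge\Delta/3$. Solving for $\Delta$, the minimax average regret over all hidden environments is

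$$R_T=\tilde\Theta\big(\min\{1,\ N^{2/5}T^{-7/10}+T^{-1/2}\}\big),$$

against $\Theta(\min\{1,\sqrt{N/T}\})$ for a classical agent.

## 5. Conclusion

We determined, up to logarithmic factors, the number of interactions needed to identify the best arm in a hidden, irreversible environment. A quantum agent keeps a polynomial advantage without control over the internal state, provided that this state lasts for a sufficiently large constant number of interactions. However long the state lasts, the exponent of $N$ cannot fall below $4/7$.

Our bounds count interactions and episodes only, and Algorithm 2 keeps one register per arm. Several questions remain. (i) Can its gate count and memory be made comparable to its budget? (ii) What is the optimal budget for each individual sequence of gaps? (iii) What is the best exponent with exactly two interactions per episode? (iv) Does the exponent $4/7$ persist when the rewards are non-commuting observables of the hidden state?
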